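# Local Temporal-Difference Learners Determine the Return Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the distribution of the discounted return can be learned by scalar temporal-difference units that neither communicate nor store past rewards. Each unit passes its own prediction error through an increasing nonlinearity. We prove that the values learned at one state determine its return distribution, in every finite Markov reward process, if and only if the common discount factor is not a root of a nonzero, eventually periodic power series with coefficients in $\{-1,0,1\}$. Every rational discount factor other than $1/2$ qualifies. With a range of discount factors, the values determine the state up to bisimulation. For processes with $m$ transitions, $4m-1$ random units suffice and $2m-3$ are necessary. The proofs rest on the gradient equation of inverse risk-sensitive reinforcement learning.

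## I. Introduction

An agent that cares about risk needs more than the mean of its future rewards. Distributional reinforcement learning supplies the law of their discounted sum, and there is evidence that the brain represents something similar. Dopamine neurons differ in how they weigh positive and negative prediction errors [1], and in how they discount the future [2].

How such a population could learn the law of a multi-step return is less clear. Quantile and expectile methods build the target of each unit from the estimates of the other units [3], [4]. Tano, Dayan and Pouget [5] identified this non-locality as an obstacle to a neural implementation and proposed a local code. Without a record of past rewards, however, their code gives only the marginal law of each future reward. To our knowledge, the following question has remained open.

*Can the return distribution be recovered exactly from units that each keep one number per state, see only their own prediction error, and remember no past rewards?*

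A unit of this kind is a risk-sensitive learner in the sense of [6], [7]. It converges to a nested certainty equivalent, which is generally not a function of the return distribution. The question is therefore an inverse problem.

Ratliff and Mazumdar [8] study the opposite inverse problem, in which the environment is known and the nonlinearity is not. Their key observation is that the derivative of the learned value with respect to the nonlinearity solves a linear fixed-point equation. We use that equation to identify the environment. The answer to the question is yes, apart from a countable set of discount factors that we determine exactly.

Section II sets up the forward problem and Section III states the results on the inverse problem. Section IV gives examples, Section V compares with earlier work, and Section VI discusses limitations. All proofs are in the Appendix.

## II. Risk-Sensitive Temporal-Difference Learning

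### A. Markov Reward Process

At a state $z\in X$, the process draws a reward $R\in[-1,1]$ and a next state $X'$ from a joint law $P(\cdot\mid z)$. A triple $(z,r,z')$ is a *transition*.

The process is *finite* if $X$ is finite, with arbitrary reward laws. It is *discrete* if $X$ is countable and each $P(\cdot\mid z)$ is concentrated on a countable set. Two processes are compared by taking their disjoint union, so we always compare two states $x,y$ of one process.

**Definition 1 (Bisimulation [9]).** An equivalence relation on $X$ is a *bisimulation* if related states give the same joint law to $R$ and the class of $X'$. States related by some bisimulation are *bisimilar*.

Bisimilar states generate reward sequences with the same law.

Fix $\gamma\in(0,1)$. Let $G=\sum_{t\ge0}\gamma^tR_t$ be the return and $M(z)=\mathbb E_zG$ its mean. The *centered process* replaces $R$ by
$$D=R+\gamma M(X')-M(z).$$
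We call $x$ and $y$ *$\gamma$-equivalent* if $M(x)=M(y)$ and they are bisimilar in the centered process. Since $G=M(X_0)+\sum_t\gamma^tD_t$, such states have the same return distribution.

### B. Response Functions

A *unit* is a pair $(v,\gamma)$, where $v:\mathbb R\to\mathbb R$ is an increasing *response function*. It performs the update
$$V(X_t)\leftarrow V(X_t)+\alpha_t\,v\big(R_t+\gamma V(X_{t+1})-V(X_t)\big).\tag{1}$$

Let $H$ be the Banach space of bounded holomorphic functions on the strip $\{|\operatorname{Im}u|<1\}$ that are real on $\mathbb R$. It contains the logistic function and all sines and cosines. We take responses from the open convex set
$$\mathcal V=\{\mathrm{id}+w:\ w\in H,\ \sup\nolimits_{\mathbb R}|w'|<1\}.$$
Using a small class strengthens the positive results. The counterexamples in Theorems 1 and 2 hold for all continuous, strictly increasing responses that have a zero.

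### C. Convergence and Differentiability

A *weight* is a measurable function $\xi$ of the transition that is bounded above and bounded away from zero. Let $\mathbb E^\xi$ refer to the process whose kernel at $z$ is proportional to $\xi P(\cdot\mid z)$, and put
$$(L_\xi U)(z)=\mathbb E_z\big[\xi\cdot(U(z)-\gamma U(X'))\big].$$
Up to multiplication by $\mathbb E_z\xi$, this operator is the identity minus $\gamma$ times a Markov operator. It is therefore invertible on $\ell^\infty(X)$. For bounded $f$, the solution of $(L_\xi U)(z)=\mathbb E_z[\xi f]$ is
$$U_{\xi,f}(z)=\sum_{t\ge0}\gamma^t\,\mathbb E^\xi_z f(X_t,R_t,X_{t+1}).\tag{2}$$

Parts (a) and (b) below adapt the contraction and gradient arguments of [8].

**Proposition 1.** *Consider a finite or discrete process with bounded rewards, and let $v\in\mathcal V$.*

*(a) There is a unique bounded $V=V_{v,\gamma}$ such that $\mathbb E_zv(\delta)=0$ for every $z$, where $\delta=R+\gamma V(X')-V(z)$.*

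*(b) $V_{v,\gamma}$ is real analytic in $(v,\gamma)$. Its derivative $U$ in a direction $w\in H$ satisfies*
$$(L_{v'(\delta)}U)(z)=\mathbb E_z\,w(\delta).\tag{3}$$

*(c) The values of the centered process are $V_{v,\gamma}-M$, and $\gamma$-equivalent states have equal values.*

We write $V_v$ when $\gamma$ is fixed. In a finite process, (1) converges almost surely to $V_v$ if the step sizes at each state have infinite sum and finite sum of squares. This is the convergence theorem of [6], [7]. It follows from the contraction in Appendix A and asynchronous stochastic approximation [10].

## III. Recovering the Return Distribution

### A. A Single Discount Factor

**Definition 2.** A number $\gamma\in(0,1)$ is *exceptional* if $\sum_{t\ge0}a_t\gamma^t=0$ for some nonzero, eventually periodic sequence with $a_t\in\{-1,0,1\}$.

**Theorem 1.**

*(a) Suppose that $\gamma$ is not exceptional. Two states of a finite process satisfy $V_v(x)=V_v(y)$ for all $v\in\mathcal V$ if and only if they are $\gamma$-equivalent. In particular, the values at a state determine its return distribution.*

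*(b) Suppose that $\gamma$ is exceptional. Then some finite process has two states with equal values for all $v$ and different return distributions.*

By analyticity, agreement on any nonempty open subset of $\mathcal V$ is enough in (a). The responses may thus be arbitrarily close to linear.

**Proposition 2.** *The exceptional numbers form a dense subset of $[1/2,1)$, and their reciprocals are algebraic integers. The only rational one is $1/2$.*

Theorem 1(a) therefore applies to $\gamma=0.9$, $0.95$ and $0.99$.

### B. Gradient-Based Approach

Consider a centered finite process, so that $V_{\mathrm{id}}=0$. Let
$$W=\operatorname{span}\{V_v:v\in\mathcal V\}\subset\mathbb R^X.$$
Each pair of states defines a linear functional on $W$,
$$\ell_{zz'}(U)=\gamma U(z')-U(z).$$
The *label* of a transition $(z,r,z')$ is $(r,\ell_{zz'})$. Two transitions have the same label exactly when every unit makes the same prediction error on them.

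**Proposition 3.** *If a weight $\xi$ and a bounded measurable function $f$ depend only on the label, then $U_{\xi,f}\in W$.*

Equation (3) produces elements of $W$ only for the weights $v'(\delta)$. A dimension count extends this to all weights on labels.

To prove Theorem 1, we choose weights so extreme that the reweighted process becomes deterministic. Then (2) is a power series with digits $0$ and $1$, and a failure of identification forces two different such series to agree.

### C. Infinite State Spaces and Mixed Discount Factors

**Theorem 2.** *Consider discrete processes.*

*(a) If $\gamma<1/2$, states with equal values for all $v\in\mathcal V$ are $\gamma$-equivalent. For every $\gamma\ge1/2$, such states can have different return distributions.*

*(b) Let $I\subset(0,1)$ be a nonempty open interval. States with equal values for all $(v,\gamma)\in\mathcal V\times I$ are bisimilar.*

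In case (b), the population determines the law of the entire reward sequence. It therefore determines the return distribution at every discount factor, including the exceptional ones.

### D. Complexity

Let $\mathcal M_m$ be the class of processes with a marked initial state that are supported on at most $m$ transitions, where $m\ge2$. The *code* of such a process is the vector of the units' values at the initial state. We use the responses
$$v_\theta(u)=u+\sum_{j=1}^{2m}\frac{\theta_j}{1+e^{\,j-u}},\qquad \theta\in\Theta=(-1/m,1/m)^{2m}.$$

**Theorem 3.** *Let $N=4m-1$.*

*(a) Fix a non-exceptional $\gamma$ and draw $\theta^1,\dots,\theta^N$ independently from a density on $\Theta$. Almost surely, any two members of $\mathcal M_m$ with the same code are $\gamma$-equivalent.*

*(b) Draw $N$ pairs $(\theta^i,\gamma^i)$ independently from a density on $\Theta\times(0,1)$. Almost surely, any two members of $\mathcal M_m$ with the same code are bisimilar.*

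*(c) No population of fewer than $2m-3$ units determines the return distribution on $\mathcal M_m$.*

**Corollary 1.** *Run a population from Theorem 3(a) or (b) on a member of $\mathcal M_m$, with step sizes as in Section II-C. At each time, output the return distribution of a member whose code is nearest to the current values at the initial state. The output converges almost surely to the true return distribution in the Wasserstein distance $W_1$.*

For approximate recovery, the population need not grow with the number of states.

**Corollary 2.** *Fix $b\ge2$, $\varepsilon>0$, a discount factor $\gamma_*$ for the return, and a nonempty open interval $I\subset(0,1)$. There are finitely many units in $\mathcal V\times I$ and an $\eta>0$ with the following property. If two processes have at most $b$ transitions per state and their codes are within $\eta$, then their return distributions are within $\varepsilon$ in $W_1$.*

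*The same statement, for all $\varepsilon$ and with all units using $\gamma_*$, holds if and only if $\gamma_*<1/2$.*

## IV. Examples

Throughout, $\epsilon_0,\epsilon_1,\dots$ are independent fair signs, and unspecified rewards are zero.

### A. Linear Units

The memoryless units of [5] learn $\sum_t\gamma^t\mathbb E\,h(R_t)$ for various $h$ and $\gamma$. None of them distinguishes the reward sequence $(\epsilon_0,\epsilon_0)$ from $(\epsilon_0,\epsilon_1)$. The return variances are $(1+\gamma)^2$ and $1+\gamma^2$.

### B. Expectile and Prospect Units

Suppose that $v$ is positively homogeneous, as are the expectile response and the prospect response with a common exponent. Let $S(Y)$ solve $\mathbb E\,v(Y-s)=0$. Then $S(cY+d)=cS(Y)+d$ for $c>0$.

Let the first transition reveal $\epsilon_0$ and pay nothing. Let the second pay $\epsilon_0$ in one process and $(\epsilon_0+\epsilon_1)/2$ in the other. Both initial values equal $\gamma S(\epsilon_0)$, but the return variances differ by a factor of two.

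Local expectile units therefore fail even when all asymmetries and all discount factors are available.

### C. The Golden Ratio

Let $\gamma=(\sqrt5-1)/2$, so that $1=\gamma+\gamma^2$. Every unit gives the same value to the reward sequences $(\epsilon_0,0,0)$ and $(0,\epsilon_1,\epsilon_2)$. The return variances are $1$ and $\gamma^2+\gamma^4<1$. Theorem 1 says that a discount factor can fail only if it admits a coincidence of this type.

## V. Related Work

The closest work is [5], which motivates the locality requirement and introduces a population with diverse discount factors. Example IV-A shows the limit of its memoryless form. Theorem 2(b) recovers the joint law of the rewards without adding memory.

Rowland *et al.* [3] show that a finite family of expectations of functions of the return is closed under the Bellman recursion essentially only when it spans moments. The moment recursions couple different units, as do quantile learning [4] and mean-embedding methods [11]. Exponential utilities give uncoupled recursions for undiscounted finite-horizon returns [12]. With discounting, the utility at parameter $\lambda$ requires the one at $\gamma\lambda$. Our units avoid these restrictions because their values are not functionals of the return distribution.

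The update (1) is due to [6], [7]. Equation (3) comes from [8], which extends the risk-neutral gradient of [13]. Those papers use the gradient to fit parameters, whereas we use its range to prove identification.

Centering is an instance of potential-based shaping [14]. The passage from a separating family to finitely many random units follows Sontag [15]; see also [16]. We include its short proof.

## VI. Discussion

Uncoupled, memoryless temporal-difference units can represent the return distribution exactly. For finite processes, the only obstruction is an arithmetic property of the discount factor, and variation in discounting removes it.

Three questions remain. The decoder in Corollary 1 is a search, and we do not show that it is efficient. Corollary 2 is proved by compactness and gives no explicit constants. Finally, the results do not cover kernels with a continuum of successor states.

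## Appendix

### A. Proof of Proposition 1

Let $F(V)(z)=\mathbb E_zv(\delta)$ and $c=\inf v'>0$. Secant slopes give
$$F(V)-F(\tilde V)=-L_\xi(V-\tilde V)$$
for a weight with $c\le\xi\le2$. Hence $V\mapsto V+F(V)/2$ is a sup-norm contraction with constant at most $1-c(1-\gamma)/2$. This proves (a).

The map $F$ is real analytic in $(v,\gamma,V)$, and its derivative in $V$ is the invertible operator $-L_{v'(\delta)}$. The analytic implicit function theorem gives (b).

Replacing $(R,V)$ by $(D,V-M)$ leaves $\delta$ unchanged. A solution on the quotient by a bisimulation lifts to a solution on $X$. Uniqueness now gives (c). ∎

### B. Proof of Proposition 2

Divide a vanishing series by a power of $\gamma$ so that $a_0=\pm1$. Then $1\le\gamma/(1-\gamma)$, so $\gamma\ge1/2$.

If the eventual period is $k$, multiplying the series by $1-\gamma^k$ gives an integer polynomial with constant term $\pm1$. Thus $1/\gamma$ is an algebraic integer in $(1,2]$. If it is rational, it equals $2$. The identity $1=\sum_{t\ge1}2^{-t}$ shows that $1/2$ is exceptional.

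For $\gamma\ge1/2$, the greedy expansion [17] gives digits $c_t\in\{0,1\}$ with
$$1=\sum_{t\ge1}c_t\gamma^t.\tag{4}$$
Indeed, take $c_t=1$ whenever the partial sum stays at most $1$. By induction, the remainder after step $t$ is at most $\gamma^{t+1}/(1-\gamma)$.

Given $\gamma'\in(\gamma,1)$, a long truncation of the series is at most $1$ at $\gamma$ and exceeds $1$ at $\gamma'$. So $[\gamma,\gamma')$ contains an exceptional number. ∎

### C. Proof of Proposition 3

Let $\mathcal L$ be the finite set of functionals $\ell_{zz'}$. Let $\mu_z$ be the law on $\mathbb R\times\mathcal L$ of the label of a transition from $z$. For the unit $v$, the label $(r,\ell)$ has prediction error $r+\ell(V_v)$. We first show that some unit loses no linear information in passing from labels to errors.

**Lemma 1.** *There is a $v\in\mathcal V$ such that push-forward by $(r,\ell)\mapsto r+\ell(V_v)$ is injective on $\operatorname{span}\{\mu_z:z\in X\}$.*

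*Proof.* For $\ell\ne\ell'$, the analytic function $v\mapsto(\ell-\ell')(V_v)$ vanishes at $\mathrm{id}$ but not identically. Its level sets are therefore closed and nowhere dense. By Baire's theorem, for any countable $C\subset\mathbb R$ there is a $v$ for which all these differences lie outside $C$.

A measure $\sigma$ in the span has compactly supported components $\sigma_\ell$ on $\mathbb R$. Their Fourier transforms $\hat\sigma_\ell(k)$ are entire. Let $K_0$ be the field of meromorphic functions generated over $\mathbb C$ by the transforms of the components of all the $\mu_z$. Its transcendence degree $d$ is finite.

Suppose that injectivity fails for every $v$. Set $Q_0=\{0\}$. At step $j\ge1$, choose $v$ such that the numbers $t_\ell=\ell(V_v)$ are pairwise distinct modulo the countable set $Q_{j-1}$. Define
$$Q_j=Q_{j-1}+\operatorname{span}_{\mathbb Q}\{t_\ell:\ell\in\mathcal L\},\qquad K_j=K_0\big(e^{itk}:t\in Q_j\big).$$
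A nonzero $\sigma$ in the kernel of the push-forward gives
$$\sum_\ell\hat\sigma_\ell(k)\,e^{it_\ell k}=0,\tag{5}$$
with coefficients in $K_0$ that are not all zero.

Choose $s_1,\dots,s_q\in Q_j$ representing a basis of $Q_j/Q_{j-1}$, scaled so that every $t_\ell$ has integer coordinates. These coordinate vectors are distinct. Thus (5) is a nonzero Laurent polynomial relation over $K_{j-1}$ among $e^{is_1k},\dots,e^{is_qk}$. In particular $q\ge1$.

The field $K_j$ is algebraic over $K_{j-1}(e^{is_1k},\dots,e^{is_qk})$. Its transcendence degree over $K_{j-1}$ is therefore at most $q-1$. Summing over the steps,
$$\operatorname{trdeg}_{\mathbb C}K_j\le d+\dim_{\mathbb Q}Q_j-j.$$

Exponentials with rationally independent frequencies are algebraically independent over $\mathbb C$, because their monomials have distinct frequencies. So the left side is at least $\dim_{\mathbb Q}Q_j$. This is a contradiction for $j>d$. ∎

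Now define
$$J=\Big\{\Big(\int f\,d\mu_z\Big)_{z\in X}:\ f\text{ bounded and measurable}\Big\}\subset\mathbb R^X.$$
Take $v$ from Lemma 1, and let $\nu_z$ be the law of its prediction error from $z$. Consider the vectors $(\int w\,d\nu_z)_z$, where $w$ ranges over all sines and cosines.

By uniqueness of Fourier transforms, their annihilator is $\{c:\sum_zc_z\nu_z=0\}$. By Lemma 1 this equals $\{c:\sum_zc_z\mu_z=0\}$, which is the annihilator of $J$. These vectors therefore span $J$.

Every derivative of $v\mapsto V_v$ lies in $W$. Hence (3) gives $J\subset L_{v'(\delta)}W$, and so
$$\dim J\le\dim W.\tag{6}$$

For any weight $\xi$ on labels and any $U\in W$,
$$(L_\xi U)(z)=-\int\xi(r,\ell)\,\ell(U)\,d\mu_z(r,\ell).$$
Thus $L_\xi W\subset J$. Since $L_\xi$ is injective, (6) forces $L_\xi W=J$. Finally, $L_\xi U_{\xi,f}=(\int\xi f\,d\mu_z)_z$ belongs to $J$, so $U_{\xi,f}\in W$. ∎

### D. Proof of Theorem 1

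*Proof of (a).* One direction is Proposition 1(c). For the other, the choice $v=\mathrm{id}$ gives equal means, and we pass to the centered process.

Write $z\approx\tilde z$ if $U(z)=U(\tilde z)$ for all $U\in W$. We show that $\approx$ is a bisimulation. Let $x\approx y$. Then $\ell_{xz}=\ell_{y\tilde z}$ if and only if $z\approx\tilde z$. It therefore suffices to prove that $\mu_x=\mu_y$.

Suppose not. Partition $\mathbb R\times\mathcal L$ into finitely many measurable cells, each contained in one set $\mathbb R\times\{\ell\}$, so that $\mu_x$ and $\mu_y$ differ on some cell. Write $\ell_a$ for the functional of a cell $a$. Distinct probability vectors are not proportional, so there are cells $a,b$ with
$$\mu_x(a)\mu_y(b)\ne\mu_x(b)\mu_y(a).\tag{7}$$

Take $f=\mathbf 1_a$. Give weight $s>0$ to $a$, weight $1$ to $b$, and weights $\eta,\eta^2,\dots$ to the remaining cells in a fixed order. As $\eta\downarrow0$, the reweighted kernels converge in total variation. Hence $U_{\xi,f}$ converges to a vector $U_s$, which lies in $W$ by Proposition 3.

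From $z\in\{x,y\}$, the limiting kernel uses only the cells $a$ and $b$. It uses $a$ with probability
$$\pi_z=\frac{s\mu_z(a)}{s\mu_z(a)+\mu_z(b)}.$$
By (7), both denominators are positive and $\pi_x\ne\pi_y$. The one-step equation for (2) reads
$$\pi_z\big(1+\ell_a(U_s)\big)+(1-\pi_z)\,\ell_b(U_s)=0,\qquad z\in\{x,y\}.$$
It follows that $1+\ell_a(U_s)=0=\ell_b(U_s)$.

By (7), each of $a$ and $b$ has positive probability from $x$ or from $y$. Since $x\approx y$, there are states $z_a,z_b$ with $\ell_a=\ell_{xz_a}$ and $\ell_b=\ell_{xz_b}$. Therefore
$$1+\gamma U_s(z_a)-\gamma U_s(z_b)=0.\tag{8}$$

Now let $s\to\infty$. The kernels converge again, so $U_s$ converges to some $U\in W$ satisfying (8). In this limit, each state $z$ uses a single cell $c(z)$. Choose a successor $n(z)$ with $\ell_{c(z)}=\ell_{z\,n(z)}$. The one-step equation becomes
$$U(z)=\mathbf 1\{c(z)=a\}+\gamma U(n(z)).$$
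Since $X$ is finite, iteration expresses each $U(z)$ as an eventually periodic power series in $\gamma$ with digits $0$ and $1$.

Equation (8) is then a vanishing, eventually periodic series with coefficients in $\{-1,0,1\}$ and constant term $1$. So $\gamma$ is exceptional, a contradiction. ∎

*Proof of (b).* Given digits $b_t\in\{0,1\}$, consider a deterministic chain of states that pays $b_t\epsilon_t$ at time $t$. It needs only finitely many states when $(b_t)$ is eventually periodic.

Let $s_0$ and $s_1$ solve $v(-s_0)=0$ and $\mathbb E\,v(\epsilon_0-s_1)=0$. The values along the chain satisfy $V(t)=s_{b_t}+\gamma V(t+1)$. Hence
$$V(0)=\frac{s_0}{1-\gamma}+(s_1-s_0)\sum_tb_t\gamma^t.\tag{9}$$

Apply this to the positive and negative parts of a sequence $(a_t)$ from Definition 2. By (9), the two initial values agree for every $v$.

The cumulants of order $2k$ of the two returns differ by $\kappa_{2k}\sum_ta_t\gamma^{2kt}$, where $\kappa_{2k}$ is the cumulant of a fair sign. The sum is nonzero once $\gamma^{2k}<1/2$, since its first nonzero term dominates. Infinitely many $\kappa_{2k}$ are nonzero, since $\log\cosh$ is not a polynomial. The return distributions therefore differ. ∎

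### E. Proof of Theorem 2

*Proof of (a).* For $\gamma\ge1/2$, apply the preceding construction to the relation (4). Periodicity was used only to make the chains finite.

Let $\gamma<1/2$ and center the process. Write $z\approx\tilde z$ if all values agree at the two states. Regard the label of a transition as the analytic function
$$v\mapsto r+\gamma V_v(z')-V_v(z).$$
There are countably many labels. By Baire's theorem, some $v$ gives distinct labels $a$ distinct errors $\delta_a$.

Put $\xi_a=v'(\delta_a)$ and $N_z(a)=U_{\xi,\mathbf 1_a}(z)$. Each $N_z$ is nonnegative with total mass $1/(1-\gamma)$. By (2) and (3), the derivative of $V_v(z)$ in direction $w$ is
$$\sum_aN_z(a)\,w(\delta_a)/\xi_a.$$
Taking sines and cosines shows that $N_z$ depends only on the $\approx$-class of $z$.

Let $x\approx y$. A label $a$ leaving $x$ or $y$ determines the reward, by evaluation at $\mathrm{id}$. It then determines the class of the successor $z_a$. For $z\in\{x,y\}$, let $\pi_z$ be the reweighted law of the first label. Then
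$$N_z=\pi_z+\gamma\sum_a\pi_z(a)N_{z_a}.$$
Subtracting the two equations gives
$$\|\pi_x-\pi_y\|_1\le\frac{\gamma}{1-\gamma}\,\|\pi_x-\pi_y\|_1.$$
Thus $\pi_x=\pi_y$. Dividing by $\xi_a$ and normalizing shows that the original label laws agree. So $\approx$ is a bisimulation of the centered process. ∎

*Proof of (b).* By analyticity, the values agree on $\mathcal V\times(0,1)$. We show that this agreement is a bisimulation of the original process.

Let $x$ and $y$ be related. To each transition from either state, attach its *target*
$$\tau(v,\gamma)=r+\gamma V_{v,\gamma}(z').$$
By analyticity, two distinct targets have the same restriction $\tau(\cdot,\gamma)$ for at most countably many $\gamma$. Choose $\gamma<1/2$ at which all distinct targets have distinct restrictions.

The proof of (a) shows that the restrictions have the same law from $x$ and from $y$. Hence so do the targets. A target determines $r=\lim_{\gamma\downarrow0}\tau(\mathrm{id},\gamma)$, and then all the values of $z'$. This is the bisimulation property. ∎

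### F. Proof of Theorem 3

*Step 1: the family $(v_\theta)$ separates.* Fix a non-exceptional $\gamma$. Center the union of two members of $\mathcal M_m$, and define $W$ and the labels using only the responses $v_\theta$.

There are at most $2m$ labels, and their errors are distinct analytic functions of $\theta$. Choose $\theta$ at which the errors $\delta_a$ are distinct. The matrix with entries
$$\frac1{1+e^{\,j-\delta_a}}=\frac{e^{\delta_a}}{e^{\delta_a}+e^j}$$
is a row-scaled Cauchy matrix, so it has full row rank. Directions within the family can therefore prescribe the numbers $w(\delta_a)$ arbitrarily, and (3) gives (6).

The rest of Appendices C and D applies unchanged. Hence equal initial values for all $\theta$ imply $\gamma$-equivalence.

If the initial values agree for all $(\theta,\gamma)$, the states are $\gamma$-equivalent for every $\gamma<1/2$. Proposition 1(c) and Theorem 2(b) then show that they are bisimilar.

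*Step 2: finitely many units suffice.* There are finitely many pairs of rooted multigraphs with at most $m$ edges each. Fix one pair. Its positive transition probabilities and its real rewards form an analytic manifold $A$ of dimension at most $4m-2$.

Let $\Omega=\Theta$ in case (a) and $\Omega=\Theta\times(0,1)$ in case (b). Let $F(p,\omega)$ be the difference of the two initial values. By the implicit function theorem, it is analytic on $A\times\Omega$.

Suppose that $F(p,\cdot)\not\equiv0$ but $F(p,\omega^i)=0$ for $i=1,\dots,N$. Each zero has finite order. So there are multi-indices $\beta_i$ with
$$\partial_\omega^{\beta_i}F(p,\omega^i)=0,\qquad \nabla_\omega\partial_\omega^{\beta_i}F(p,\omega^i)\ne0.$$
For fixed multi-indices, these conditions define a submanifold of $A\times\Omega^N$ of codimension $N$. Since $N>\dim A$, its projection to $\Omega^N$ has measure zero.

There are countably many choices of multi-indices and graphs. Almost surely, therefore, equal codes imply $F(p,\cdot)\equiv0$. Step 1 now gives (a) and (b).

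*Step 3: the lower bound.* Let the initial state pay a lottery with $m-1$ distinct outcomes and move to an absorbing state with zero reward. The ordered outcomes and their positive probabilities range over an open subset of $\mathbb R^{2m-3}$. Different parameters give different return distributions, and the code is continuous in the parameters. By invariance of domain, an injective code needs at least $2m-3$ coordinates. ∎

### G. Proofs of the Corollaries

*Corollary 1.* Allowing zero probabilities, $\mathcal M_m$ is parametrized by a finite union of compact sets. The code and the return distribution are continuous on these sets.

The learned values converge to the true code, so the codes of the selected members do as well. By Theorem 3, every limit point of these members has the true return distribution. ∎

*Corollary 2.* Unfold each process into an infinite $b$-ary tree, allowing zero probabilities. This preserves the initial values and the return distribution. The probabilities and rewards on the tree form a compact product space.

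The value at a node is $\gamma$-Lipschitz in the sup norm of its children's values, and is continuous in the data at that node. Data below depth $n$ therefore affect the root value by $O(\gamma^n)$. They affect the return by $O(\gamma_*^n)$. Hence root values and return distributions are continuous on the product space.

The pairs of trees whose return distributions are at distance at least $\varepsilon$ form a compact set. By Theorem 2(b), each such pair is separated by some unit in $\mathcal V\times I$. A finite subcover gives finitely many units whose largest discrepancy has a positive minimum on this set. Take $\eta$ below that minimum.

For a single $\gamma_*<1/2$, use Theorem 2(a) instead. For $\gamma_*\ge1/2$, take the two chains built from (4) and set their rewards to zero after time $n$. By (9), the codes of any fixed finite population differ by $O(\gamma_*^n)$. The return distributions converge to different limits, so no $\eta$ works for small $\varepsilon$. ∎
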